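# Dyadic Decoupling: Instance-Optimal Private Identity Testing without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of differentially private identity testing for interactive multi-server, shuffle and secure-aggregation protocols without an honest majority, and for pan-private algorithms. For every null distribution, the complexity is the sum of the nonprivate $2/3$-quasinorm term, a $1/3$-quasinorm term and an effective-support term, up to constant factors in the sample size and the distance. The lower bound allows unlimited interaction and approximate privacy, and a non-interactive tester attains it. For the uniform distribution on $d$ symbols, the complexity is
$$
\Theta\!\left(\frac{\sqrt d}{\alpha^2}+\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt d}{\alpha\varepsilon}\right).
$$
Earlier lower bounds of order $d^{2/3}$ required pure privacy and a single pass or a single round. The proof removes a shared hidden parameter one interval of users at a time and charges each step to a private two-party correlation test.

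## 1 Introduction

A basic task in learning from data is to check a model against a sample. Given a known distribution $q$ on $[d]$ and independent samples from an unknown $p$, an identity tester decides between
$$
p=q\qquad\text{and}\qquad \mathrm{TV}(p,q)\ge\alpha .
$$
The worst-case sample complexity is $\Theta(\sqrt d/\alpha^2)$ [23, 25]. Valiant and Valiant [25] also found the complexity for each individual $q$. Order the symbols so that $q_1\ge\dots\ge q_d$, and put
$$
k(\alpha)=\min\Big\{k\ge1:\sum_{i>k}q_i\le\alpha\Big\},\qquad A_s(\alpha)=\sum_{i=2}^{k(\alpha)}q_i^{\,s}.
$$
Their rate is $A_{2/3}(\alpha)^{3/2}/\alpha^2+1/\alpha$, up to constant factors in the sample size and in $\alpha$.

Under differential privacy, the answer depends on who is trusted. At constant $\alpha$ and $\varepsilon$, a trusted curator needs $\Theta(\sqrt d)$ samples to test uniformity [1], while sequentially interactive local protocols need $\Theta(d)$ [2, 8]. Several models lie between these two. Users may share their data among servers that do not all collude [24], or send it through a shuffler or a secure aggregator. A pan-private algorithm reads the data in the clear but must tolerate an intrusion into its memory [17].

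The closest earlier work concerns uniform $q$. Amin, Joseph and Mao [2] gave a pan-private tester with the rate displayed in the abstract and proved its $d^{2/3}$ term necessary under pure privacy. Balcer, Cheu, Joseph and Mao [4] transferred that lower bound to non-interactive robust shuffle protocols, again under pure privacy, and gave an approximately private tester; see also Canonne and Lyu [11]. Cheu and Ullman [13] handled approximate privacy for selection and parity learning, and Cheu and Yan [14] proved lower bounds for non-interactive multi-server protocols. These arguments follow a state that passes through the users once. They leave open whether interaction or a positive $\delta$ can recover the curator's testing rate, and what the rate is for a general $q$.

We answer both questions. The sample complexity in each of these models is governed by
$$
N(q,\alpha,\varepsilon)=\frac{A_{2/3}(\alpha)^{3/2}}{\alpha^2}+\frac{A_{1/3}(\alpha)}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt{k(\alpha)}}{\alpha\varepsilon}. \tag{1.1}
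$$
The lower bound permits private channels, any number of rounds and any $\delta\le c/(n\log^2(2n))$, where $n$ is the number of users. The upper bound uses one noisy vector sum. To our knowledge, both bounds are new for general $q$ even under pure pan-privacy. The collusion assumption cannot be dropped, since an honest majority can simulate the curator [6, 7].

The lower bound uses one property of these models: wherever the list of users is cut, the tester can be run by a private two-party protocol across the cut. Under the hard alternative, all users share a random perturbation of $q$. We give the two halves independent perturbations, then the four quarters, and so on. Once every user has an independent perturbation, the samples have law exactly $q^{\otimes n}$. The leading cost of a split is superlinear in the length of its interval, so the total is dominated by the first split.

Several ingredients come from earlier work. Reducing a multi-party protocol to two parties is the partition method of Chor and Kushilevitz [15], and two-party privacy was studied by McGregor et al. [22]. The information inequality in Lemma 3.1 and its tensorization come from Liu, Cuff and Verdú [21] and Hadar, Liu, Polyanskiy and Shayevitz [19], with the conditioning used by Braverman and Rao [9]. The perturbations follow [23, 25]. We add the recursive decoupling, a one-coordinate estimate that uses privacy in place of communication, and the matching tester. The recent lower bounds of Asi et al. [3] for adaptive Gaussian aggregation concern the different problem of selection.

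## 2 Model and the decoupling design

### 2.1 Trust models and splittable algorithms

Throughout, $d\ge2$, $0<\varepsilon\le1$ and $0<\alpha\le1/4$. The letters $c,C$ denote positive absolute constants, and $L=\log_2(2n)$. Two laws are $(\varepsilon,\delta)$-close if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. A channel on $[d]^n$ is $(\varepsilon,\delta)$-private if changing one input gives $(\varepsilon,\delta)$-close output laws.

An $\alpha$-tester rejects with probability at most $1/3$ under $q$, and at least $2/3$ under every $p$ with $\mathrm{TV}(p,q)\ge\alpha$. More generally, the *gap* of an algorithm at distance $\alpha$ is
$$
\inf_{p:\,\mathrm{TV}(p,q)\ge\alpha}\ \mathbb P_p(\text{reject})-\mathbb P_q(\text{reject}).
$$

In a distributed protocol, each user holds one sample. The parties have public coins, independent private coins and private channels. They follow the protocol, and the verdict is public. The protocol is *protected against* a coalition if the coalition's view is $(\varepsilon,\delta)$-private in the input of each user outside it. Computation is unrestricted. We consider three models.

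1. **Multi-server.** The servers can be divided into two groups so that the protocol is protected against either group together with any set of users.
2. **Pan-private.** The algorithm reads the samples once, in order. Its state at any one time, jointly with its verdict, is $(\varepsilon,\delta)$-private.
3. **Shuffle or secure aggregation.** In each round, a device publishes the multiset, or the modular sum, of the messages submitted to it. The verdict is computed from public information. The protocol is protected against any $(1/2+\gamma)n$ or fewer users, for a fixed $\gamma\in(0,1/2)$.

**Definition 2.1 (Splittable algorithm).** A channel from $(x,y)$ to $T$ is *rectangular* if
$$
\mathbb P(T\in dt\mid x,y)=f(t,x)\,g(t,y)\,\mu(dt)
$$
for nonnegative $f,g$ and a $\sigma$-finite measure $\mu$. An algorithm on $z\in[d]^n$ is *$(\varepsilon,\delta)$-splittable* if, for every $0\le j\le n$, its verdict can be generated from the output of an $(\varepsilon,\delta)$-private channel that is rectangular in $(z_{\le j},z_{>j})$.

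The channels at different cuts need not be related.

**Proposition 2.2 (Reduction to splittable algorithms).** Every multi-server or pan-private algorithm is $(\varepsilon,\delta)$-splittable. If $\alpha\le\gamma/20$, every shuffle or secure-aggregation $\alpha$-tester with $n$ users yields an $(\varepsilon,\delta)$-splittable algorithm on $\lfloor2\gamma n\rfloor$ samples with gap at least $1/5$ at distance $5\alpha/\gamma$.

The proof is in Appendix A.1.

### 2.2 Paired perturbations and Poisson counts

Pair the symbols as $(2\ell-1,2\ell)$ and write $w_\ell=q_{2\ell}$. Let $K$ be the number of pairs with $w_\ell>0$. Given numbers $0\le\Delta_\ell\le w_\ell$ and signs $\theta\in\{\pm1\}^K$, set
$$
p_\theta(2\ell-1)=q_{2\ell-1}+\theta_\ell\Delta_\ell,\qquad p_\theta(2\ell)=q_{2\ell}-\theta_\ell\Delta_\ell,
$$
and leave the other probabilities unchanged.

We need the data attached to different pairs to be independent. User $i$ therefore draws independent counts
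$$
\xi_{i,z}\sim\mathrm{Poi}(p_\theta(z)),\qquad z\in[d],
$$
and regards them as a multiset of points. Her input is a uniformly chosen point of this multiset, or a fresh draw from $q$ if it is empty. Given $\theta$, the inputs are independent with law
$$
\tilde p_\theta=(1-e^{-1})p_\theta+e^{-1}q,\qquad \mathrm{TV}(\tilde p_\theta,q)\ge\frac12\sum_\ell\Delta_\ell. \tag{2.1}
$$
Adding one point affects only one user's input. Hence a private channel on the inputs has $(\varepsilon,\delta)$-close output laws on count arrays that differ by one point.

From now on, $\theta$ is uniform. Then $\mathbb E_\theta\tilde p_\theta=q$, so the alternative $\mathbb E_\theta\tilde p_\theta^{\otimes n}$ differs from the null only through the dependence between users. The next section bounds the effect of removing that dependence.

## 3 Decoupling theory

We first treat two parties and an arbitrary rectangular channel. We then use privacy to bound the sensitivity of the channel to one sign, and finally sum over a binary tree of cuts.

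We use the Le Cam divergence
$$
\Lambda(P_+,P_-)=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\in[0,1].
$$
It is an $f$-divergence and is at most $\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. If $\sigma$ is a uniform sign and $R\sim P_\sigma$, then
$$
I(\sigma;R)\le\mathbb E\big[\mathbb E[\sigma\mid R]^2\big]=\Lambda(P_+,P_-), \tag{3.1}
$$
where the inequality is $\mathrm{KL}\le\chi^2$ for the posterior of $\sigma$.

### 3.1 Decoupling across one cut

**Lemma 3.1 (Information balance [19, 21]).** Let $(X,Y)$ be discrete with $I(X;Y)<\infty$, and let $R$ be the output of a rectangular channel. Write $P$ for their joint law, and $\bar P$ for the law obtained by feeding $P_X\otimes P_Y$ to the same channel. Then
$$
\mathrm{KL}(P_R\|\bar P_R)\le I(X;Y)-I(X;Y\mid R)\le \mathrm{KL}(P_{XR}\|\bar P_{XR})+\mathrm{KL}(P_{YR}\|\bar P_{YR}).
$$

*Proof.* By rectangularity, $X$ and $Y$ are independent given $R$ under $\bar P$. Thus $\bar P(x,y,r)=\bar P(x,r)\bar P(y,r)/\bar P(r)$. Substituting this into $I(X;Y)=\mathrm{KL}(P\|\bar P)$ gives
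$$
I(X;Y)-I(X;Y\mid R)=\mathrm{KL}(P_{XR}\|\bar P_{XR})+\mathrm{KL}(P_{YR}\|\bar P_{YR})-\mathrm{KL}(P_R\|\bar P_R).
$$
By data processing, all three divergences are finite and each of the first two is at least the third. Both inequalities follow. ∎

Now let $X=(X_1,\dots,X_K)$ and $Y=(Y_1,\dots,Y_K)$ be discrete. Suppose that these $2K$ variables are independent given $\theta$, and that the laws of $X_\ell$ and $Y_\ell$ depend only on $\theta_\ell$. Let $T$ be the output of a rectangular channel on $(X,Y)$. Under $P$, both sides use the same $\theta$. Under $\bar P$, the vector $Y$ uses an independent copy $\theta'$.

**Proposition 3.2 (Two-party decoupling).** Suppose that the following hold for each $X_\ell$, and likewise for each $Y_\ell$.

(i) The two laws of $X_\ell$ have Le Cam divergence at most $\rho_\ell$.

(ii) Whenever the other $2K-1$ inputs are fixed, these two laws induce laws of $T$ with Le Cam divergence at most $\eta_\ell$.

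Then
$$
\mathrm{TV}(P_T,\bar P_T)\le\min\Big\{\Big(\sum_\ell\rho_\ell\eta_\ell\Big)^{1/2},\ 4\sum_\ell\eta_\ell\Big\}. \tag{3.2}
$$

*Proof.* By averaging and data processing, (ii) remains true when the other inputs are random and side information is revealed with $T$. This requires only that those inputs and the side information be jointly independent of the varied input and its sign.

*First bound.* Put $T_\ell=(T,X_{<\ell},Y_{>\ell})$. Under $P$, the chain rule gives
$$
I(X;Y\mid T)=\sum_\ell I(X_\ell;Y\mid T,X_{<\ell})\ge\sum_\ell I(X_\ell;Y_\ell\mid T_\ell).
$$
The pairs $(X_\ell,Y_\ell)$ are independent, so $I(X;Y)=\sum_\ell I(X_\ell;Y_\ell)\le K\log 2$. The first inequality of Lemma 3.1 yields
$$
\mathrm{KL}(P_T\|\bar P_T)\le\sum_\ell\big[I(X_\ell;Y_\ell)-I(X_\ell;Y_\ell\mid T_\ell)\big]. \tag{3.3}
$$

Fix $\ell$. Given $(X_{\le\ell},Y_{\ge\ell})$, the vectors $X_{>\ell}$ and $Y_{<\ell}$ are independent. Their laws depend only on $Y_{>\ell}$ and $X_{<\ell}$, respectively. Hence the channel from $(X_\ell,Y_\ell)$ to $T_\ell$ has density
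$$
P(x_{<\ell})P(y_{>\ell})\ \mathbb E[f(t,X)\mid x_{\le\ell},y_{>\ell}]\ \mathbb E[g(t,Y)\mid x_{<\ell},y_{\ge\ell}],
$$
which is rectangular in $(x_\ell,y_\ell)$.

Let $P^\ell$ be the law in which only $Y_\ell$ uses an independent sign $\theta'_\ell$. Set $u(x)=\mathbb E_P[\theta_\ell\mid X_\ell=x]$ and $v(y)=\mathbb E_P[\theta_\ell\mid Y_\ell=y]$. Averaging over the common sign cancels the linear terms, so
$$
\frac{dP_{X_\ell Y_\ell}}{dP^\ell_{X_\ell Y_\ell}}=\frac12\sum_{\sigma=\pm1}(1+\sigma u)(1+\sigma v)=1+uv.
$$
The likelihood ratio of $(X_\ell,T_\ell)$ is therefore $1+u(X_\ell)\,\mathbb E_{P^\ell}[\theta'_\ell\mid X_\ell,T_\ell]$. Conditioning on $X_\ell$ and using (3.1), (ii) and (i), we obtain
$$
\chi^2(P_{X_\ell T_\ell}\|P^\ell_{X_\ell T_\ell})
=\mathbb E_{P^\ell}\Big[u(X_\ell)^2\,\mathbb E_{P^\ell}[\theta'_\ell\mid X_\ell,T_\ell]^2\Big]
\le\eta_\ell\,\mathbb E\,u(X_\ell)^2\le\rho_\ell\eta_\ell.
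$$
The same bound holds for $(Y_\ell,T_\ell)$. By the second inequality of Lemma 3.1, the $\ell$-th term of (3.3) is at most $2\rho_\ell\eta_\ell$. Pinsker's inequality gives the first bound.

*Second bound.* We use a Hellinger argument in the style of cut-and-paste [5]. Let $F_t$ and $G_t$ be the posterior densities of $\theta$ and $\theta'$ under $\bar P$, relative to the uniform law. They are the normalizations of $\mathbb E[f(t,X)\mid\theta]$ and $\mathbb E[g(t,Y)\mid\theta']$. Thus
$$
\frac{dP_T}{d\bar P_T}(t)=\mathbb E_\theta[F_tG_t]\ge\big(\mathbb E_\theta\sqrt{F_tG_t}\big)^2\ge1-\big\|\sqrt{F_t}-\sqrt{G_t}\big\|_2^2.
$$
Every density $F$ satisfies $\|\sqrt F-1\|_2^2\le\mathbb E_\theta[F\log F]$. The triangle inequality now gives
$$
\mathrm{TV}(P_T,\bar P_T)=\mathbb E_{\bar P}\Big(1-\frac{dP_T}{d\bar P_T}\Big)_+\le2I_{\bar P}(\theta;T)+2I_{\bar P}(\theta';T).
$$
Finally, $I_{\bar P}(\theta;T)=\sum_\ell I_{\bar P}(\theta_\ell;T,\theta_{<\ell})\le\sum_\ell\eta_\ell$ by (3.1) and (ii). The same holds for $\theta'$. ∎

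The product $\rho_\ell\eta_\ell$ has a simple meaning. To detect a shared sign, one party may use her raw data, but she sees the other party's data only through the channel.

### 3.2 Sensitivity of a private channel to one sign

**Lemma 3.3 (Private Poisson perturbation).** Suppose that a channel has $(\varepsilon,\delta)$-close output laws on count arrays that differ by one point. Let $P_0$ be its output law on a random base array. Let $P_+$ and $P_-$ each be obtained by adding a configuration, independent of the base array, whose number of points is $\mathrm{Poi}(r)$. Then
$$
\Lambda(P_+,P_-)\le36\,(r^2\varepsilon^2+r\delta).
$$

*Proof.* We may assume $r\varepsilon\le1/6$, since otherwise the right side exceeds one. Output laws $Q,Q'$ on arrays that differ by $j$ points are $(j\varepsilon,je^{j\varepsilon}\delta)$-close. Applying this to the positive and negative parts of a function $|\psi|\le1$ gives
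$$
|Q'\psi-Q\psi|\le(e^{j\varepsilon}-1)\,Q|\psi|+2je^{j\varepsilon}\delta.
$$
Averaging over the base array and the added points yields
$$
|P_\pm\psi-P_0\psi|\le\kappa P_0|\psi|+\beta, \tag{3.4}
$$
where
$$
\kappa=e^{r(e^\varepsilon-1)}-1\le3r\varepsilon\le\tfrac12,\qquad \beta=2\delta re^\varepsilon(1+\kappa)\le9r\delta.
$$

Take $\psi=(dP_+-dP_-)/(dP_++dP_-)$, so that
$$
\Lambda=\tfrac12(P_+\psi-P_-\psi)=\tfrac12(P_+\psi^2+P_-\psi^2).
$$
By (3.4) for $|\psi|$ and Cauchy–Schwarz, $P_0|\psi|\le\sqrt\Lambda+\kappa P_0|\psi|+\beta$. Hence $P_0|\psi|\le2\sqrt\Lambda+2\beta$. Now (3.4) for $\psi$ gives
$$
\Lambda\le2\kappa\sqrt\Lambda+2\beta\le\Lambda/2+2\kappa^2+2\beta.
$$
Thus $\Lambda\le4\kappa^2+4\beta$, which proves the claim. ∎

The leading term stays quadratic in $r$ when $r$ is much smaller than one. Without privacy it could be linear, because a channel could announce the rare arrival of a point.

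### 3.3 Accumulation over dyadic intervals

**Theorem 3.4 (Dyadic decoupling).** For an $(\varepsilon,\delta)$-splittable algorithm, let $\mathcal E$ be the total variation distance between its verdicts under $\mathbb E_\theta\tilde p_\theta^{\otimes n}$ and $q^{\otimes n}$. Then
$$
\mathcal E\le Cn^{3/2}\varepsilon\Big(\sum_\ell\frac{\Delta_\ell^4}{w_\ell}\Big)^{1/2}+CnL\Big(\delta\sum_\ell\frac{\Delta_\ell^3}{w_\ell}\Big)^{1/2}, \tag{3.5}
$$
and
$$
\mathcal E\le Cn^2\varepsilon^2\sum_\ell\Delta_\ell^2+C\delta nL. \tag{3.6}
$$

*Proof.* Given a partition of $[n]$ into intervals, generate the counts using an independent sign vector for each interval. The one-interval partition gives the alternative. The partition into singletons gives $q^{\otimes n}$. We pass from the first to the second by splitting one interval at a time into parts whose sizes differ by at most one.

Consider the split of an interval of size $m$, and let $T$ be the channel output of Definition 2.1 at that cut. Let $X_\ell$ collect the counts of pair $\ell$ for the users in the left part, and define $Y_\ell$ similarly for the right part. Every other interval lies on one side of the cut and has independent signs. We may therefore integrate out those intervals, the counts of the remaining symbols and the users' choices of inputs, separately in $f$ and in $g$. The resulting channel from $(X,Y)$ to $T$ is rectangular and is private for the addition of one point. Its output laws before and after the split are $P_T$ and $\bar P_T$.

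Products of Poisson laws with mean vectors $\nu,\nu'$ have Hellinger affinity $\exp(-\frac12\|\sqrt\nu-\sqrt{\nu'}\|_2^2)$. Their Le Cam divergence is thus at most $\|\sqrt\nu-\sqrt{\nu'}\|_2^2$. Since $(\sqrt{x+\Delta}-\sqrt{x-\Delta})^2\le2\Delta^2/x$, condition (i) holds with
$$
\rho_\ell=4m\Delta_\ell^2/w_\ell.
$$

For (ii), give each user base counts of mean $q_z-\Delta_\ell$ on both symbols $z$ of the pair. Then add $\mathrm{Poi}(2\Delta_\ell)$ points per user on the symbol selected by the sign. Lemma 3.3 applies with $r\le2m\Delta_\ell$, so we may take
$$
\eta_\ell=144\,(m^2\varepsilon^2\Delta_\ell^2+m\delta\Delta_\ell).
$$

By Proposition 3.2 and $\sum_\ell\Delta_\ell\le1$, the split changes the law of the verdict by at most
$$
C\min\Big\{m^{3/2}\varepsilon\Big(\sum_\ell\frac{\Delta_\ell^4}{w_\ell}\Big)^{1/2}+m\Big(\delta\sum_\ell\frac{\Delta_\ell^3}{w_\ell}\Big)^{1/2},\ \ m^2\varepsilon^2\sum_\ell\Delta_\ell^2+m\delta\Big\}.
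$$
Splits occur at depths $0\le j<\lceil\log_2n\rceil$. At depth $j$ there are at most $2^j$ disjoint intervals, each of size at most $2n/2^j$. Summing over all splits,
$$
\sum m\le nL,\qquad\sum m^{3/2}\le Cn^{3/2},\qquad\sum m^2\le Cn^2.
$$
The triangle inequality proves (3.5) and (3.6). ∎

## 4 Instance-optimal sample complexity

Each term of (1.1) comes from a different perturbation profile. Apart from truncation at $w_\ell$, these are $\Delta_\ell\propto w_\ell^{2/3}$, $\Delta_\ell\propto w_\ell^{1/3}$ and constant $\Delta_\ell$. We first prove the lower bound and then construct one tester that matches all three terms.

### 4.1 The lower bound

**Theorem 4.1 (Lower bound for splittable algorithms).** There is an absolute constant $c>0$ with the following property. If an $(\varepsilon,\delta)$-splittable algorithm on $n$ samples has gap at least $1/5$ at distance $\alpha$, and $\delta nL^2\le c$, then
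$$
n\ge c\,N(q,4\alpha,\varepsilon).
$$

*Proof.* Write $k=k(4\alpha)$ and $a=2\alpha$.

Suppose first that $k=1$, so that $N(q,4\alpha,\varepsilon)=1/(4\alpha\varepsilon)$. Mix $q$ with the point mass at symbol $2$, giving the latter weight $a$. Since $q_2\le1/2$, this mixture is at distance at least $\alpha$ from $q$. The verdict is private, so switching one sample from $q$ to the mixture changes the rejection probability by at most $a(e^\varepsilon-1+\delta)$. Hence $1/5\le4n\alpha\varepsilon+n\delta$, as required.

Now let $k\ge2$. Put $J=\lfloor k/2\rfloor$ and $S_s=\sum_{\ell\le J}w_\ell^s$. Minimality of $k$ gives $q_k>0$ and $\sum_{i\ge k}q_i>4\alpha$. Since $q$ is nonincreasing,
$$
\sum_{\ell\ge J}w_\ell\ge a,\qquad S_s\ge\tfrac12A_s(4\alpha)\quad(s>0),\qquad S_0=J\ge k/3. \tag{4.1}
$$
Consequently, the largest of
$$
n_{2/3}=\frac{S_{2/3}^{3/2}}{a^2},\qquad n_{1/3}=\frac{S_{1/3}}{a^{4/3}\varepsilon^{2/3}},\qquad n_0=\frac{\sqrt J}{a\varepsilon}
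$$
is at least a constant multiple of $N(q,4\alpha,\varepsilon)$. Let $n_s$ be the largest and put $t=n/n_s$. It suffices to bound $t$ from below.

Choose
$$
\Delta_\ell=\min\{w_\ell,\lambda w_\ell^s\},\qquad\sum_\ell\Delta_\ell=a,\qquad\lambda\le a/S_s. \tag{4.2}
$$
To see that this is possible, consider $\lambda=a/S_s$. If $\lambda\le w_J^{1-s}$, the terms with $\ell\le J$ sum to $a$. Otherwise $\Delta_\ell=w_\ell$ for all $\ell\ge J$, and these terms sum to at least $a$ by (4.1). Decreasing $\lambda$ continuously gives (4.2).

By (2.1), every $\tilde p_\theta$ is at distance at least $\alpha$ from $q$. Thus $\mathcal E\ge1/5$.

*Case $s=2/3$.* Here $\sum_\ell\Delta_\ell^4/w_\ell^2\le\lambda^3a\le n_{2/3}^{-2}$. Put $b_\ell=(1-e^{-1})^2\Delta_\ell^2(q_{2\ell-1}^{-1}+q_{2\ell}^{-1})\le2\Delta_\ell^2/w_\ell$. The usual second-moment calculation gives
$$
1+\chi^2\big(\mathbb E_\theta\tilde p_\theta^{\otimes n}\,\|\,q^{\otimes n}\big)
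=\mathbb E_{\theta,\theta'}\Big(1+\sum_\ell\theta_\ell\theta'_\ell b_\ell\Big)^n
\le\prod_\ell\cosh(nb_\ell)\le e^{2t^2}.
$$
Hence $\mathcal E\le(e^{2t^2}-1)^{1/2}$.

*Case $s=0$.* Here $\sum_\ell\Delta_\ell^2\le\lambda a\le a^2/J$. By (3.6), $\mathcal E\le C(t^2+\delta nL)$.

*Case $s=1/3$.* Write $S=S_{1/3}$. We have $\Delta_\ell^3\le\lambda^3w_\ell$ and $\Delta_\ell\le w_\ell^{1/4}(\lambda w_\ell^{1/3})^{3/4}=\lambda^{3/4}w_\ell^{1/2}$. Therefore
$$
\sum_\ell\frac{\Delta_\ell^4}{w_\ell}\le\frac{a^4}{S^3},\qquad\sum_\ell\frac{\Delta_\ell^3}{w_\ell}\le\frac{a^{5/2}}{S^{3/2}}.
$$
Since $n_{1/3}\ge n_0$, we have $n_{1/3}\le n_{1/3}^3/n_0^2=S^3/(a^2J)$. Hölder's inequality gives $S\le J^{2/3}$, so
$$
n\sum_\ell\frac{\Delta_\ell^3}{w_\ell}\le t\,a^{1/2}\frac{S^{3/2}}J\le t.
$$
By (3.5), $\mathcal E\le Ct^{3/2}+C(t\delta nL^2)^{1/2}$.

In each case, $\mathcal E\ge1/5$ forces $t$ to exceed an absolute constant once $c$ is small enough. ∎

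### 4.2 A matching non-interactive tester

The tester applies a signed hash sketch [12] to groups of symbols. Hashing was used for private uniformity testing in [2], and grouping for nonprivate identity testing in [16]. We group by rank and give each group its own sketch size and weight, which avoids logarithmic losses. In this subsection, $n$ is the size of one batch. The tester uses a constant number of batches.

Let $k=k(\alpha/4)$. The groups are the nonempty sets
$$
\{2^j+1,\dots,2^{j+1}\}\cap[k],\qquad j\ge0,
$$
together with a singleton group obtained by merging all symbols beyond $k$ into one symbol. Symbol $1$ belongs to no group. For each group $G$, define
$$
m_G=1+\lfloor n\varepsilon^2q(G)\rfloor,\qquad
V_G=n^2\|q_G\|_2^2+\frac{nq(G)}{\varepsilon^2}+\frac1{\varepsilon^4},\qquad
\omega_G=\Big(\frac{|G|}{V_G}\Big)^{1/3},
$$
where $q_G$ is the restriction of $q$ to $G$. Set
$$
W=\sum_G|G|^{2/3}V_G^{1/3}=\sum_G\omega_G^2V_G=\sum_G\frac{|G|}{\omega_G}. \tag{4.3}
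$$

Group $G$ has $m_G$ bucket coordinates of weight $\omega_G$ and one mass coordinate of weight $\omega_G/\sqrt{m_G}$. Public coins give each of its symbols an independent uniform bucket and an independent uniform sign. The sketch $\phi(z)$ has that sign in the bucket of $z$, a one in the mass coordinate of its group, and zeros elsewhere. We put $\phi(1)=0$.

One trial uses two batches with the same sketch. From the first it obtains
$$
Y=\sum_{i=1}^n\phi(z_i)+\zeta-n\,\mathbb E_q\phi,
$$
where $\zeta$ has independent centered coordinates of variance $v\le C/\varepsilon^2$. The second batch gives $Y'$ with fresh noise. With $\Omega$ the diagonal matrix of weights, the statistic is $Z=Y^\top\Omega Y'$.

**Lemma 4.2 (Moments of the sketched statistic).** Let $x=p-q$ on the merged alphabet, let $M=\mathbb E[Z\mid\phi]$, and put
$$
\bar M=n^2\sum_G\omega_G\Big(\|x_G\|_2^2+\frac{x(G)^2}{\sqrt{m_G}}\Big).
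$$
Then $M\ge0$, $\mathbb EM=\bar M$ and $\mathbb EM^2\le3\bar M^2$. Moreover,
$$
\mathbb E(Z-M)^2\le C\big(H+\bar M\sqrt H\big),\qquad H=W+\bar M\sqrt W. \tag{4.4}
$$

*Proof.* Given $\phi$, let $y$ and $\Sigma$ be the mean and covariance of $Y$. Then $M=y^\top\Omega y\ge0$. The squared norm of the signed hash of $x_G$ has mean $\|x_G\|_2^2$ and variance $2m_G^{-1}\sum_{i\ne j\in G}x_i^2x_j^2\le2\|x_G\|_2^4$. The groups are hashed independently, and the contribution of the mass coordinates to $M$ is deterministic. This proves the assertions about $M$.

For a coordinate $b$, let $\pi_b$ be the $p$-probability that $\phi_b(z)\ne0$. Each sketch has at most two nonzero entries, so $\Sigma\preceq\mathrm{diag}(2n\pi_b+v)$. With $U=\sum_b\Omega_{bb}^2(2n\pi_b+v)^2$, we get
$$
\mathrm{Var}(Z\mid\phi)=\mathrm{tr}(\Omega\Sigma\Omega\Sigma)+2y^\top\Omega\Sigma\Omega y\le U+2M\sqrt U. \tag{4.5}
$$
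Over the buckets of $G$, we have $\mathbb E\sum_b\pi_b^2\le\|p_G\|_2^2+p(G)^2/m_G$. The mass coordinate has $\pi_b=p(G)$. Hence
$$
\begin{aligned}
\mathbb EU&\le C\sum_G\omega_G^2\Big(n^2\|p_G\|_2^2+\frac{n^2p(G)^2}{m_G}+\frac{m_G}{\varepsilon^4}\Big)\\
&\le C\sum_G\omega_G^2\Big(V_G+n^2\|x_G\|_2^2+\frac{n^2x(G)^2}{m_G}\Big)\le CH.
\end{aligned}
$$
The second step uses $p=q+x$ and the choice of $m_G$. The last uses $\omega_G\le\sqrt W$, which follows from $V_G\ge1$. Taking expectations in (4.5) and applying Cauchy–Schwarz proves (4.4). ∎

**Theorem 4.3 (Upper bound).** There is an $\alpha$-tester with at most $CN(q,\alpha/4,\varepsilon)$ users that is $(\varepsilon,0)$-private in the two-server and pan-private models. The same holds for secure aggregation with a constant depending on $\gamma$, and for the shuffle model with any $\delta>0$. Each user sends messages in only one round.

*Proof.* Let a trial reject if $Z>B\sqrt W$, where $B$ is a large constant. Under $q$, we have $M=\bar M=0$. By (4.4), the trial rejects with probability at most $C/B^2\le1/48$.

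Suppose that $\mathrm{TV}(p,q)\ge\alpha$. Then $\sum_{i\ge2}|p_i-q_i|\ge\alpha$. Merging the tail reduces this sum by at most twice the $q$-mass of the tail, so $\sum_G\|x_G\|_1\ge\alpha/2$. By Cauchy–Schwarz and (4.3),
$$
\bar M\ge n^2\sum_G\frac{\omega_G\|x_G\|_1^2}{|G|}\ge\frac{n^2\alpha^2}{4W}. \tag{4.6}
$$

We next bound $W$. Each dyadic group after the first is at most twice as large as its predecessor, and its probabilities are no larger. Therefore, for $s\in\{1/3,2/3\}$,
$$
\sum_G|G|\max_{i\in G}q_i^s\le3A_s+\alpha^s,\qquad\sum_G|G|^{2/3}\le Ck^{2/3},
$$
where $A_s=A_s(\alpha/4)$ and the term $\alpha^s$ accounts for the tail. Substituting into (4.3) gives
$$
W^{3/2}\le C\Big[n\big(A_{2/3}^{3/2}+\alpha\big)+\frac{\sqrt n}{\varepsilon}\big(A_{1/3}^{3/2}+\sqrt\alpha\big)+\frac k{\varepsilon^2}\Big].
$$
If $n$ is a sufficiently large constant multiple of $N(q,\alpha/4,\varepsilon)$, the right side is at most $n^2\alpha^2/(16B)$. Then (4.6) gives $\bar M\ge4B\sqrt W$.

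By Paley–Zygmund, $M>\bar M/2$ with probability at least $1/12$. By (4.4) and Chebyshev's inequality, $|Z-M|\ge\bar M/4$ with probability at most $C/\sqrt B\le1/48$. Thus the trial rejects with probability at least $1/16$.

Run a sufficiently large constant number of independent trials on fresh users, and reject if more than a $1/24$ fraction of them reject. Both error probabilities are then at most $1/4$.

All trials together form one noisy vector sum, whose $\ell_1$-sensitivity to replacing an input is at most $4$. Appendix A.2 implements this sum in each model with arbitrarily small additional error probability. ∎

### 4.3 Consequences

Combining Proposition 2.2 with Theorems 4.1 and 4.3 gives the main result.

**Corollary 4.4 (Instance-optimal complexity).** Let $n^\star$ be the least $n$ for which there is an $\alpha$-tester for $q$ with $n$ users and $\delta\le c/(nL^2)$, in the fully interactive two-server model or in the pan-private model. Then
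$$
\boxed{\ c\,N(q,4\alpha,\varepsilon)\ \le\ n^\star\ \le\ C\,N(q,\alpha/4,\varepsilon).\ }
$$
The lower bound holds for any number of servers in the multi-server model. For fully interactive shuffle and secure-aggregation protocols with $\alpha\le\gamma/20$, the same statement holds with $20\alpha/\gamma$ in place of $4\alpha$ and with $C$ depending on $\gamma$.

**Example 4.5 (Uniformity).** If $q$ is uniform and $\alpha\le1/10$, then $k(4\alpha)-1\ge d/3$. Hence $A_{2/3}\asymp d^{1/3}$ and $A_{1/3}\asymp d^{2/3}$ on both sides of the boxed bound, and
$$
n^\star\asymp\frac{\sqrt d}{\alpha^2}+\frac{d^{2/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac{\sqrt d}{\alpha\varepsilon}.
$$
For shuffle and secure-aggregation protocols, this holds when $\alpha\le\gamma/50$.

**Example 4.6 (Power laws).** Let $q_i\propto i^{-b}$ for a fixed $b>1$. Take $\varepsilon=1$, $\alpha$ small, and $d$ sufficiently large in terms of $\alpha$. Then $k(\alpha)\asymp\alpha^{-1/(b-1)}$. Evaluating the sums in (1.1) gives
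$$
n^\star\asymp_b\alpha^{-2}+\alpha^{-(3b-1)/(3b-3)}.
$$
The nonprivate rate is $\alpha^{-2}+\alpha^{-(2b-1)/(2b-2)}$, apart from a logarithmic factor at $b=3/2$. Privacy in these models therefore costs only a constant factor exactly when $b\ge5/3$.

**Remark 4.7 (Adaptive Gaussian sums).** The lower bound also applies to an analyst who adaptively chooses maps $\phi_t$ with $\|\phi_t(z)\|_2\le1$ and receives $\sum_i\phi_t(z_i)+\mathcal N(0,\sigma_t^2I)$, with fixed noise scales. Clipped noisy gradient descent is an example. At any cut, each side can publish its partial sum with half of the noise variance. If $\sum_t\sigma_t^{-2}\le\tau^2$, this transcript satisfies $4\tau^2$-zero-concentrated privacy [10]. The analyst is therefore splittable with $\varepsilon=4\tau^2+4\tau\sqrt{\log(1/\delta)}$, and Theorem 4.1 applies whenever this is at most one.

## 5 Discussion

Without an honest majority, neither interaction nor a small positive $\delta$ improves the rate of identity testing. The $1/3$-quasinorm arises from the product of two quantities across a cut: what one side's raw data reveal about a sign, and what the other side can reveal privately.

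The result concerns information-theoretic privacy and does not constrain protocols that rely on computational assumptions. The matching tester uses public coins. As in the nonprivate theorem [25], the two bounds evaluate the rate at different constant multiples of $\alpha$. We have not determined the largest $\delta$ for which (1.1) remains correct.

The decoupling step needs the data to factor over the coordinates of the hidden parameter. Poisson counts provide this for discrete distributions. Problems such as covariance testing have no evident factorization of this kind and would need a different two-party estimate.

## Appendix A Details for the trust models

### A.1 Proof of Proposition 2.2

The transcript of a two-party protocol, including its public coins, is rectangular. Indeed, its likelihood is a product of one factor per message, and each factor depends only on the sender's input and the preceding transcript. Densities exist because there are finitely many inputs.

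*Multi-server protocols.* At cut $j$, Alice simulates the first group of servers and users $1,\dots,j$. Bob simulates everyone else. The transcript consists of the public information, including the verdict, and all messages between the two sides. It is a function of Bob's view, so it is private in Alice's inputs. It is also a function of Alice's view, so it is private in Bob's inputs.

*Pan-private algorithms.* Alice processes the first $j$ samples and sends the state. Bob processes the rest and announces the verdict. This transcript is private by definition.

*Shuffle and secure aggregation.* We dilute the samples as in [4, 13]. Let $m=\lfloor2\gamma n\rfloor$. Public coins choose $S\subseteq[n]$ by including each user independently with probability $\gamma/5$. If $|S|>m$, accept. By Markov's inequality, this has probability at most $1/10$. Otherwise give the first $|S|$ samples to the users in $S$, give fresh draws from $q$ to the others, and run the tester.

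Without the truncation, the inputs would be independent with law $(1-\gamma/5)q+(\gamma/5)p$. The truncation lowers each rejection probability by between $0$ and $1/10$. Hence the gap at distance $5\alpha/\gamma$ is at least $1/3-1/10>1/5$.

At cut $j$, divide the users outside $S$ as evenly as possible between Alice and Bob. Assign each user in $S$ to the party that holds her sample. The parties exchange the messages that cross the cut. In each round, they also announce the multiset or sum of their own side's submissions. Either side's announcement is determined by the device's output and the other side's submissions. Thus the transcript is again a function of each side's view.

For any sample that is used, the opposite side contains at most
$$
\Big\lceil\frac{n-|S|}2\Big\rceil+|S|-1\le\Big(\frac12+\gamma\Big)n
$$
users. The transcript is therefore private in that sample, and unused samples have no effect on it. ∎

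### A.2 Implementation of the noisy sum

Let $\mathsf L$ be the law on $\mathbb Z$ with mass proportional to $e^{-\varepsilon|j|/4}$. Its variance is at most $32/\varepsilon^2$. Adding independent $\mathsf L$ noise to every coordinate makes an integer vector of $\ell_1$-sensitivity $4$ into an $(\varepsilon,0)$-private output. Where modular arithmetic is used, the modulus is chosen so large that wraparound has probability at most $1/100$. Reduction modulo an integer does not affect privacy.

*Two servers* [24]. Each user sends one uniform additive share of her vector to each server. Each server publishes the sum of its shares plus $\mathsf L$ noise. Consider a coalition of one server and all users but one. Its view can be generated from the remaining user's vector plus the other server's noise, together with variables independent of her input. The view is thus $(\varepsilon,0)$-private, and $v\le64/\varepsilon^2$.

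*Pan-privacy* [17]. Initialize the counters with $\mathsf L$ noise, and add fresh $\mathsf L$ noise before computing the verdict. The first noise protects the samples before the intrusion, and the second protects those after it. Again $v\le64/\varepsilon^2$.

*Secure aggregation and shuffling.* With $n'$ users in total, at least $h=\lceil(1/2-\gamma)n'\rceil$ lie outside any allowed coalition. The law $\mathsf L$ is that of a difference of two independent geometric variables, so it is infinitely divisible. As in [18], each user adds to every coordinate an independent draw from the $h$-th convolution root of $\mathsf L$. The users outside the coalition then contribute at least one full copy of $\mathsf L$, and $v\le32/((1/2-\gamma)\varepsilon^2)$. Finally, Ishai et al. [20] show that one round of shuffled additive shares reveals only the modular sum of the honest users' inputs, up to an arbitrarily small statistical error. This gives the shuffle protocol for any $\delta>0$.

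## References

1. J. Acharya, Z. Sun and H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.
2. K. Amin, M. Joseph and J. Mao. Pan-private uniformity testing. COLT, 2020.
3. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
4. V. Balcer, A. Cheu, M. Joseph and J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA, 2021.
5. Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci., 2004.
6. A. Beimel, I. Haitner, K. Nissim and U. Stemmer. On the round complexity of the shuffle model. TCC, 2020.
7. M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.
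8. T. Berrett and C. Butucea. Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. NeurIPS, 2020.
9. M. Braverman and A. Rao. Information equals amortized communication. FOCS, 2011.
10. M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
11. C. Canonne and H. Lyu. Uniformity testing in the shuffle model: simpler, better, faster. SOSA, 2022.
12. M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.
13. A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC, 2021.
14. A. Cheu and C. Yan. Necessary conditions in multi-server differential privacy. ITCS, 2023.
15. B. Chor and E. Kushilevitz. A zero-one law for Boolean privacy. SIAM J. Discrete Math., 1991.
16. I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
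17. C. Dwork, M. Naor, T. Pitassi, G. Rothblum and S. Yekhanin. Pan-private streaming algorithms. ICS, 2010.
18. S. Goryczka and L. Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. IEEE Trans. Dependable Secure Comput., 2017.
19. U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
20. Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai. Cryptography from anonymity. FOCS, 2006.
21. J. Liu, P. Cuff and S. Verdú. Secret key generation with limited interaction. IEEE Trans. Inform. Theory, 2017.
22. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.
23. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inform. Theory, 2008.
24. T. Steinke. Multi-central differential privacy. arXiv:2009.05401, 2020.
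25. G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. SIAM J. Comput., 2017.
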